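\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Em}{\mathbf{E}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\zerov}{\mathbf{0}}
\newcommand{\Deltam}{\boldsymbol{\Delta}}
\newcommand{\Gammam}{\boldsymbol{\Gamma}}
\newcommand{\Sigmam}{\boldsymbol{\Sigma}}
\newcommand{\SX}{\boldsymbol{\Sigma}_{X\!X}}
\newcommand{\SY}{\boldsymbol{\Sigma}_{Y\!Y}}
\newcommand{\SA}{\boldsymbol{\Sigma}_{A\!A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
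\newcommand{\PD}{\mathsf{P}_{\mathsf{D}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal Stealth Attacks on the Smart Grid:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive attacks on a linear Gaussian measurement model with white noise of positive variance are studied. The attack is independent of the state and of the noise, and its cost is the mutual information between the state and the corrupted measurements plus $\lambda$ times a Kullback-Leibler (KL) divergence. The main theorem of Sun, Esnaola, Perlaza, and Poor asserts that for $\lambda\geq1$ the optimal Gaussian attack has covariance equal to the signal covariance divided by $\lambda$. That assertion is shown to be false whenever $\lambda>1$ and the signal covariance is nonzero. The correct covariance is given in closed form. Its optimality and uniqueness are proved, under the original hypotheses, from one algebraic identity and the inequality $\log(1+x)\leq x$. The same identity shows that this attack is optimal for every $\lambda>0$, even when non-Gaussian attacks are allowed. The second theorem of the same authors, which bounds the probability that the likelihood ratio test detects their attack, is correct. It is derived here from Markov's inequality, in a form that covers every zero-mean Gaussian attack.
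\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} operator of a power grid knows its state only through measurements, and so an adversary who alters the measurements can degrade every decision based on them. Data injection attacks of this kind are introduced in \cite{liu}. Bayesian formulations, in which the state is a Gaussian vector, are developed in \cite{kosut} and \cite{esnaola}.

In \cite{sun17}, an attack is scored by the sum of two information measures: the mutual information that it leaves to the operator, and the KL divergence by which it reveals itself. This sum is the effective secrecy criterion of \cite{hou}. In \cite{sun}, Sun, Esnaola, Perlaza, and Poor give the divergence a weight $\lambda\geq1$. Their main result \cite[Theorem~1]{sun} states that the optimal Gaussian attack has covariance $\Sm/\lambda$, where $\Sm$ is the covariance of the noiseless measurements. Their second result \cite[Theorem~2]{sun} bounds the probability of detecting this attack by means of a concentration inequality from \cite{laurent}. The construction is reviewed in \cite{chapter}, and sparse and decentralized versions of the problem are treated in \cite{ye20,ye22,ye25}.

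The closest result to ours is due to Ye, Esnaola, Perlaza, and Harrison \cite[Theorem~1]{ye20}, who optimize an attack on a single sensor. For a system with one measurement, their formula is the scalar case of (\ref{eq:T}) below. For the unconstrained problem, however, they quote the optimum as $\Sm/\lambda$ in \cite[Eq.~(11)]{ye20} and as $\Sm/\sqrt{\lambda}$ in \cite[Eq.~(13)]{ye22}. We know of no earlier statement or proof of the correct matrix solution for $\lambda\neq1$.

In this paper, it is shown that \emph{\cite[Theorem~1]{sun} is false as stated}, and so no proof of it can be given. It holds only if $\lambda=1$ or $\Sm=\zerov$. We solve the same optimization problem under the same hypotheses (Theorem~\ref{th:main}). The argument in \cite{sun} combines a convexity proposition, a derivative with respect to a symmetric matrix, and an unverified claim about critical points, which is where the error lies. Ours needs none of these steps: a partial fraction identity writes the excess cost of any attack as a sum of two nonnegative terms. The identity also settles the range $0<\lambda<1$, left open in \cite{sun}, and shows that no attack independent of the state and the noise does better (Theorem~\ref{th:general}). Finally, we prove \cite[Theorem~2]{sun} with its original constants, without the $\chi^2$ representation, the series expansion, or the cited concentration inequality used there (Theorem~\ref{th:det} and Corollary~\ref{cor:det}).

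The tools are classical. The nonnegativity of trace minus log-determinant is the usual device for maximizing a Gaussian likelihood \cite{anderson}. Writing entropy gaps as divergences is how Gaussian noise is shown to be the worst additive noise \cite{diggavi}. The detection bound uses Chernoff's method \cite{chernoff}, with the exponent chosen as in the proof of \cite[Lemma~1]{laurent}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:attack} contains the counterexample and the optimal attack, and Section~\ref{sec:det} treats detection. A numerical example is given in Section~\ref{sec:num}, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

\subsection{Linear Gaussian Measurements}

We keep the setting of \cite{sun}. The measurements without and with an attack are
\begin{equation}
Y^m=\Hm X^n+Z^m,\qquad Y_A^m=Y^m+A^m .
\end{equation}
Here $\Hm\in\mathbb{R}^{m\times n}$ is the Jacobian, $X^n\sim\Nc(\zerov,\SX)$ is the state, $Z^m\sim\Nc(\zerov,\sigma^2\Id)$ with $\sigma^2>0$ is the noise, and $A^m$ is the attack. The vectors $X^n$, $Z^m$, and $A^m$ are mutually independent. Set
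\begin{equation}
\Sm=\Hm\SX\Hm^{\mathsf T},\qquad \SY=\Sm+\sigma^2\Id .
\end{equation}
No assumption is made on the rank of $\Sm$. Except in Theorem~\ref{th:general}, the attack is $A^m\sim\Nc(\zerov,\SA)$ with $\SA$ in the cone $\mathcal{S}_+^m$ of positive semidefinite matrices. Logarithms are natural, and $|\cdot|$ denotes the determinant.

Let $p_A$ and $p$ be the densities of $Y_A^m$ and $Y^m$. The operator runs the likelihood ratio test (LRT) with statistic $L=p_A/p$ and threshold $\tau$. Its probability of detection is
\begin{equation}
\PD=\PP\left[L(Y_A^m)\geq\tau\right].
\end{equation}

\subsection{Information-Theoretic Cost}

For a weight $\lambda>0$, the cost of an attack is
\begin{equation}\label{eq:J}
J(A^m)=I(X^n;Y_A^m)+\lambda D(P_{Y_A^m}\|P_{Y^m}).
\end{equation}
For Gaussian attacks the standard formulas \cite{cover} are
\begin{align}
2I(X^n;Y_A^m)&=\log\frac{|\SY+\SA|}{|\sigma^2\Id+\SA|},\label{eq:MI}\\
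2D(P_{Y_A^m}\|P_{Y^m})&=\tr(\SY^{-1}\SA)-\log\frac{|\SY+\SA|}{|\SY|}.\label{eq:KL}
\end{align}
Hence $2J(A^m)=f(\SA)+\lambda\log|\SY|$, where
\begin{align}
f(\SA)={}&\lambda\tr(\SY^{-1}\SA)-\log|\sigma^2\Id+\SA|\nonumber\\
&-(\lambda-1)\log|\SY+\SA|.\label{eq:f}
\end{align}
The minimization of $f$ over $\mathcal{S}_+^m$ is exactly the problem \cite[Eq.~(16)]{sun}.

\section{Information-Theoretic Attack}\label{sec:attack}

\subsection{A Counterexample to the Scaled Construction}

\begin{proposition}
Let $m=n=1$, $\Hm=\SX=\sigma^2=1$, and $\lambda=2$. Then $\Sm/\lambda=1/2$ does not minimize $f$.
\end{proposition}
\begin{proof}
Here $f(a)=a-\log(1+a)-\log(2+a)$, and $f'(1/2)=1-\frac23-\frac25=-\frac1{15}\neq0$.
\end{proof}

\subsection{Optimal Attack Construction}

For $\lambda>0$, define
\begin{equation}\label{eq:T}
\Tm=\left(\frac{\sigma^4}{4}\Id+\frac1\lambda\Sm\SY\right)^{1/2}-\frac{\sigma^2}{2}\Id ,
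\end{equation}
where the square root is the positive definite one. The matrix $\Tm$ is a function of $\Sm$, lies in $\mathcal{S}_+^m$, and satisfies
\begin{equation}\label{eq:quad}
\lambda\Tm(\Tm+\sigma^2\Id)=\Sm\SY .
\end{equation}

\begin{theorem}\label{th:main}
Let $\lambda\geq1$. Then $\Tm$ is the unique minimizer of $f$ over $\mathcal{S}_+^m$.
\end{theorem}
\begin{proof}
Put $\Nm=\sigma^2\Id+\Tm$ and $\Mm=\SY+\Tm=\Nm+\Sm$. All these matrices commute, so (\ref{eq:quad}) gives
\begin{align*}
\lambda(\SY^{-1}-\Mm^{-1})&=\lambda\Tm\SY^{-1}\Mm^{-1}\\
&=\Sm\Nm^{-1}\Mm^{-1}=\Nm^{-1}-\Mm^{-1},
\end{align*}
that is,
\begin{equation}\label{eq:key}
\lambda\SY^{-1}=\Nm^{-1}+(\lambda-1)\Mm^{-1}.
\end{equation}
Write $\Em=\SA-\Tm$ and $g(\Bm)=\tr\Bm-\log|\Id+\Bm|$. Inserting (\ref{eq:key}) in the trace term of (\ref{eq:f}) yields
\begin{equation}\label{eq:gap}
f(\SA)-f(\Tm)=g(\Nm^{-1}\Em)+(\lambda-1)\,g(\Mm^{-1}\Em).
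\end{equation}
The first term equals $\sum_i\big(x_i-\log(1+x_i)\big)$, where the $x_i$ are the eigenvalues of the symmetric matrix $\Nm^{-1/2}\Em\Nm^{-1/2}$. These exceed $-1$ because $\Nm+\Em\succ\zerov$. The term is therefore positive unless $\Em=\zerov$. In the same way, $g(\Mm^{-1}\Em)\geq0$.
\end{proof}

\begin{corollary}\label{cor:false}
Let $\lambda>1$ and $\Sm\neq\zerov$. Then neither $\Sm/\lambda$ nor $\Sm/\sqrt\lambda$ minimizes $f$ over $\mathcal{S}_+^m$.
\end{corollary}
\begin{proof}
By (\ref{eq:quad}), $\Tm=c\,\Sm$ requires
\begin{equation}\label{eq:scale}
(\lambda c^2-1)s+(\lambda c-1)\sigma^2=0
\end{equation}
for every nonzero eigenvalue $s$ of $\Sm$. For $c=1/\lambda$ and for $c=1/\sqrt\lambda$, exactly one of the two terms vanishes.
\end{proof}

At $\lambda=1$, (\ref{eq:T}) gives $\Tm=\Sm$, in agreement with \cite{sun17}. The two formulas in Corollary~\ref{cor:false} are limiting cases of (\ref{eq:T}): for fixed $\Sm$ and $\lambda$, the matrix $\Tm$ tends to $\Sm/\lambda$ as $\sigma^2\to\infty$ and to $\Sm/\sqrt\lambda$ as $\sigma^2\to0$. In particular, for $\lambda>1$ and $\Sm\neq\zerov$ the optimal attack depends on the noise variance, contrary to a remark in \cite{sun}.

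\subsection{Arbitrary Weights and Attack Distributions}

The two terms in (\ref{eq:gap}) are KL divergences, up to a factor of two. Reading them as such removes the restrictions to $\lambda\geq1$ and to Gaussian attacks. This extension is not needed for Theorem~\ref{th:main}. It uses two standard facts.
\begin{itemize}
\item \emph{Data processing} \cite{cover}: passing two distributions through the same channel does not increase their divergence.
\item \emph{The variational inequality} \cite{blm}: for measurable $\phi\geq0$, $\EE_P[\phi]\leq D(P\|Q)+\log\EE_Q[e^{\phi}]$.
\end{itemize}

\begin{theorem}\label{th:general}
Let $\lambda>0$. Among all distributions of an attack $A^m$ independent of $(X^n,Z^m)$, the unique minimizer of (\ref{eq:J}) is $\Nc(\zerov,\Tm)$.
\end{theorem}
\begin{proof}
If $\EE\|A^m\|^2=\infty$, then $\EE\|Y_A^m\|^2=\infty$. The variational inequality with $\phi(\mathbf y)=\epsilon\|\mathbf y\|^2$ and small $\epsilon>0$ then gives $J(A^m)=\infty$.

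Otherwise, put $\Rm=\EE[A^m(A^m)^{\mathsf T}]$, $\Em=\Rm-\Tm$, and $W^m=Z^m+A^m$. The vectors $W^m$ and $Y_A^m$ have bounded densities and second moment matrices $\Nm+\Em$ and $\Mm+\Em$. Their differential entropies are therefore finite. Since $I(X^n;Y_A^m)=h(Y_A^m)-h(W^m)$,
\begin{equation*}
J(A^m)=\tfrac\lambda2\tr(\SY^{-1}\Rm)-h(W^m)-(\lambda-1)h(Y_A^m)+\kappa,
\end{equation*}
where $\kappa$ does not depend on the attack. For $\Cm\succ\zerov$, a vector $V^m$ with finite entropy and second moment matrix $\Cm+\Em$ satisfies
\begin{equation*}
D\big(P_{V^m}\|\Nc(\zerov,\Cm)\big)=\tfrac12\log|2\pi e\Cm|-h(V^m)+\tfrac12\tr(\Cm^{-1}\Em).
\end{equation*}
Apply this with $\Cm=\Nm$ and with $\Cm=\Mm$, and use (\ref{eq:key}), whose derivation is valid for all $\lambda>0$. For $A_\star^m\sim\Nc(\zerov,\Tm)$, the result is
\begin{equation}
J(A^m)-J(A_\star^m)=D_1+(\lambda-1)D_2,
\end{equation}
where $D_1=D(P_{W^m}\|\Nc(\zerov,\Nm))$ and $D_2=D(P_{Y_A^m}\|\Nc(\zerov,\Mm))$ are finite.

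Adding the independent vector $\Hm X^n$ maps the first pair of distributions to the second, so $0\leq D_2\leq D_1$. Consequently,
\begin{equation*}
J(A^m)-J(A_\star^m)\geq\min(1,\lambda)\,D_1\geq0 .
\end{equation*}
Equal costs force $D_1=0$, that is, $Z^m+A^m\sim\Nc(\zerov,\Nm)$. Dividing characteristic functions gives $A^m\sim\Nc(\zerov,\Tm)$.
\end{proof}

In general, the scaled construction cannot be rescued by relabelling the weight, because it is not Pareto efficient.

\begin{corollary}
Suppose that $\Sm$ has two distinct nonzero eigenvalues, and let $c>0$, $c\neq1$. Then some Gaussian attack has the same KL divergence as the attack with covariance $c\,\Sm$ and strictly smaller mutual information.
\end{corollary}
\begin{proof}
The divergence (\ref{eq:KL}) at $\SA=\Tm$ is continuous in $\lambda$. It tends to $\infty$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Choose $\lambda$ so that it equals the divergence at $c\,\Sm$. If $\Tm=c\,\Sm$, then (\ref{eq:scale}) holds for two values of $s$, which forces $\lambda c^2=\lambda c=1$ and hence $c=1$. So $\Tm\neq c\,\Sm$, and the uniqueness in Theorem~\ref{th:general} gives the claim.
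\end{proof}

\section{Probability of Detection of Gaussian Attacks}\label{sec:det}

Throughout this section, $\SA\in\mathcal{S}_+^m$ is arbitrary and $\delta_1,\dots,\delta_m\geq0$ are the eigenvalues of $\SY^{-1}\SA$.

\subsection{Moments of the Likelihood Ratio}

\begin{lemma}\label{lem:mom}
If $r>0$ and $r\delta_i<1$ for all $i$, then
\begin{equation}
\EE\left[L(Y_A^m)^r\right]=\prod_{i=1}^m(1+\delta_i)^{-r/2}(1-r\delta_i)^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Sigmam=\SY+\SA$. The matrix
\begin{equation*}
\Qm=(1+r)\Sigmam^{-1}-r\SY^{-1}=(\Id-r\SY^{-1}\SA)\Sigmam^{-1}
\end{equation*}
is positive definite because $r\Sigmam\prec(1+r)\SY$. The moment is the Gaussian integral
\begin{equation*}
\int p_A^{1+r}p^{-r}=|\Sigmam|^{-(1+r)/2}\,|\SY|^{r/2}\,|\Qm|^{-1/2},
\end{equation*}
which is the stated product.
\end{proof}

\subsection{Upper Bound on the Probability of Detection}

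\begin{theorem}\label{th:det}
Let $t,v,b>0$, with $\sum_i\delta_i^2\leq v^2$ and $\max_i\delta_i\leq b$. If
\begin{equation}\label{eq:cond}
\log\tau\geq\frac{v^2}{4}+v\sqrt t+bt,
\end{equation}
then $\PD\leq e^{-t}$.
\end{theorem}
\begin{proof}
Define $r$ by $1/r=b+v/(2\sqrt t)$, so that $rb<1$ and $r/(1-rb)=2\sqrt t/v$. For $0\leq\delta\leq b$,
\begin{align*}
-r\log(1+\delta)-\log(1-r\delta)
&=\int_0^\delta\!\Big(\frac{ru}{1+u}+\frac{r^2u}{1-ru}\Big)\mathrm du\\
&\leq\frac{r\delta^2}{2}\Big(1+\frac{2\sqrt t}{v}\Big).
\end{align*}
Lemma~\ref{lem:mom} then gives $\log\EE[L(Y_A^m)^r]\leq r(v^2/4+v\sqrt t/2)$. By Markov's inequality and (\ref{eq:cond}),
\begin{equation*}
\PD\leq\tau^{-r}\,\EE[L(Y_A^m)^r]\leq e^{-r(v\sqrt t/2+bt)}=e^{-t}.\qedhere
\end{equation*}
\end{proof}

To express (\ref{eq:cond}) in terms of the weight, fix $\tau>1$ and $t>0$. For a nonzero diagonal matrix $\Bm\succeq\zerov$ with largest entry $\|\Bm\|_\infty$, let $\lambda^\star(t;\Bm)$ be the positive solution of
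\begin{equation}\label{eq:root}
2\lambda\log\tau-\frac{\tr(\Bm^2)}{2\lambda}-2\sqrt{\tr(\Bm^2)\,t}-2\|\Bm\|_\infty t=0.
\end{equation}
It exists and is unique, since the left side increases strictly from $-\infty$ to $\infty$ on $\lambda>0$. For $\Sm\neq\zerov$ with nonzero eigenvalues $s_i$, set
\begin{equation}
\Deltam=\diag\Big(\frac{s_i}{s_i+\sigma^2}\Big),\qquad\Gammam=\diag\Big(\frac{s_i}{\sigma^2}\Big).
\end{equation}

\begin{corollary}\label{cor:det}
Let $\tau>1$, $t>0$, and $\Sm\neq\zerov$. Then $\PD\leq e^{-t}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\SA=\Sm/\lambda$ and $\lambda\geq\lambda^\star(t;\Deltam)$;
\item[(b)] $\SA=\Tm$ and $\lambda\geq\min\{\lambda^\star(t;\Gammam),\,\lambda^\star(t;\Deltam^{1/2})^2\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The nonzero $\delta_i$ are the diagonal entries of $\Deltam/\lambda$. Take $v=\sqrt{\tr(\Deltam^2)}/\lambda$ and $b=\|\Deltam\|_\infty/\lambda$. After multiplication by $2\lambda$, condition (\ref{eq:cond}) says that the left side of (\ref{eq:root}) is nonnegative for $\Bm=\Deltam$.

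(b) The nonzero eigenvalues $a_i$ of $\Tm$ satisfy $\lambda a_i(a_i+\sigma^2)=s_i(s_i+\sigma^2)$, and $\delta_i=a_i/(s_i+\sigma^2)$. Dropping either term of $a_i^2+a_i\sigma^2$ gives $\delta_i\leq(\Gammam)_{ii}/\lambda$ and $\delta_i\leq\sqrt{(\Deltam)_{ii}/\lambda}$. Argue as in (a), with $(\Deltam,\lambda)$ replaced by $(\Gammam,\lambda)$ or by $(\Deltam^{1/2},\sqrt\lambda)$.
\end{proof}

Part (a) is \cite[Theorem~2]{sun}, without its additional requirement $\lambda\geq1$.\footnote{Our $\Deltam$ is the matrix obtained in the proof of \cite[Lemma~1]{sun}. The statement of that lemma, read literally, pairs the eigenvalues of $\Sm$ and $\SY^{-1}$ both in descending order. By the rearrangement inequality, this can only increase $\tr(\Deltam^2)$ and $\|\Deltam\|_\infty$, and hence $\lambda^\star$. Part (a) therefore covers that reading too.} Part (b) is its counterpart for the attack that is actually optimal.

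\section{Numerical Example}\label{sec:num}

The correction can be large. Take one measurement with $\Sm=99$ and $\sigma^2=1$, a signal-to-noise ratio of about $20$~dB, and let $\lambda=90$ and $\tau=2$. The scaled construction has variance $1.1$, whereas (\ref{eq:quad}) gives $\Tm=10$. By (\ref{eq:MI}) and (\ref{eq:KL}), the cost $J$ falls from about $1.94$ to about $1.36$ nats. The mutual information falls from about $1.94$ to about $1.15$ nats.

The example also shows that part (a) of Corollary~\ref{cor:det} does not carry over to the optimal attack. Here $\Deltam=0.99$ and $\lambda^\star(50;\Deltam)<90$, so the scaled attack is detected with probability at most $e^{-50}$. The optimal attack has $\delta_1=0.1$. With $U\sim\Nc(0,1)$, its probability of detection is
\begin{equation*}
\PP\left[0.1\,U^2\geq2\log2+\log1.1\right]\approx1.2\times10^{-4}.
\end{equation*}

\section{Conclusions}\label{sec:conc}

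For the linear Gaussian model of \cite{sun}, with attacks independent of the state and the noise, the optimal attack at every weight $\lambda>0$ is Gaussian with covariance (\ref{eq:T}). For $\lambda>1$ and $\Sm\neq\zerov$, this differs from the covariance stated in \cite{sun}. Optimality rests on the single identity (\ref{eq:key}). The detection bound of \cite{sun} remains valid for the scaled attack. It is a special case of a bound for all zero-mean Gaussian attacks, which follows from one moment of the likelihood ratio.

\begin{thebibliography}{99}

\bibitem{liu}
Y.~Liu, P.~Ning, and M.~K. Reiter, ``False data injection attacks against state estimation in electric power grids,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, no.~1, 2011.

\bibitem{kosut}
O.~Kosut, L.~Jia, R.~J. Thomas, and L.~Tong, ``Malicious data attacks on the smart grid,'' \emph{IEEE Trans. Smart Grid}, vol.~2, no.~4, pp.~645--658, 2011.

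\bibitem{esnaola}
I.~Esnaola, S.~M. Perlaza, H.~V. Poor, and O.~Kosut, ``Maximum distortion attacks in electricity grids,'' \emph{IEEE Trans. Smart Grid}, vol.~7, no.~4, pp.~2007--2015, 2016.

\bibitem{sun17}
K.~Sun, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Information-theoretic attacks in the smart grid,'' in \emph{Proc. IEEE SmartGridComm}, 2017, pp.~455--460.

\bibitem{hou}
J.~Hou and G.~Kramer, ``Effective secrecy: Reliability, confusion and stealth,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

\bibitem{sun}
K.~Sun, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Stealth attacks on the smart grid,'' arXiv:1808.04184, 2018; also \emph{IEEE Trans. Smart Grid}, vol.~11, no.~2, pp.~1276--1285. Statements and numbering refer to the arXiv version.

\bibitem{laurent}
B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, no.~5, pp.~1302--1338, 2000.

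\bibitem{chapter}
I.~Esnaola, S.~M. Perlaza, and K.~Sun, ``Data-injection attacks,'' arXiv:2102.01925, 2021.

\bibitem{ye20}
X.~Ye, I.~Esnaola, S.~M. Perlaza, and R.~F. Harrison, ``Information theoretic data injection attacks with sparsity constraints,'' arXiv:2007.02764, 2020.

\bibitem{ye22}
X.~Ye, I.~Esnaola, S.~M. Perlaza, and R.~F. Harrison, ``Stealth data injection attacks with sparsity constraints,'' arXiv:2201.00065, 2022.

\bibitem{ye25}
X.~Ye, I.~Esnaola, S.~M. Perlaza, and R.~F. Harrison, ``Decentralized stealth attacks on cyber-physical systems,'' arXiv:2505.07029, 2025.

\bibitem{anderson}
T.~W. Anderson, \emph{An Introduction to Multivariate Statistical Analysis}, 3rd~ed. Wiley, 2003.

\bibitem{diggavi}
S.~N. Diggavi and T.~M. Cover, ``The worst additive noise under a covariance constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~7, pp.~3072--3081, 2001.

\bibitem{chernoff}
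H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford Univ. Press, 2013.

\end{thebibliography}

\end{document}
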